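\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\setC}{\mathbb{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}

\title{On convergence and optimality in iterative maximum likelihood reconstruction: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Gradient Multiplication algorithm extends the maximum likelihood iteration of quantum tomography to general convex functionals. A theorem of Oberender states that with optimal step sizes it converges to a fixed point, and that this point is a minimizer exactly if a shifted gradient is positive semi-definite. We give a short proof that obtains both parts from one first order expansion. The statement needs two corrections: the shift has to be divided by the prescribed trace, and convergence has to mean convergence to the set of fixed points. We show by examples that both corrections are necessary. In particular, the iterates can fail to converge for a smooth, strongly convex functional on a single qubit. For the likelihood functional itself we prove that they do converge to a single fixed point.
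\end{abstract}

\section{Introduction}\label{sec:introduction}
In quantum tomography a density matrix has to be computed from measured frequencies. A widely used method for this is the maximum likelihood iteration \cite{Hradil:04,Lvovsky:04}. Because it can run into cycles, a step size was introduced in \cite{Rehacek:07}. The resulting method was analyzed there for exact line search and in \cite{Goncalves:14} for an Armijo rule. Oberender \cite{Oberender:25} showed that its fixed points need not maximize the likelihood, and extended it to convex functionals under the name Gradient Multiplication algorithm. The main theorem of that work \cite[Theorem 3.5]{Oberender:25} combines a convergence statement with a test that separates solutions from spurious fixed points.

This note gives a short proof of that theorem under the same hypotheses. Taken literally the theorem is false, as we show in Section~\ref{sec:examples}, so what we prove is a corrected version, Theorem~\ref{the:main}. It contains everything that the earlier argument establishes. Its proof uses no lemma and no cited result, and can be read directly after the introduction. As a supplement, Theorem~\ref{the:analytic} recovers the literal convergence claim for the likelihood functional. Only this supplement relies on a deep result, the \L{}ojasiewicz inequality.

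\subsection{Setting and notation}
For \(c>0\) let \(\calD_c\subset\Herm(N)\) be the compact convex set of positive semi-definite \(N\times N\) matrices with trace \(c\), and let \(\|\cdot\|\) be the Frobenius norm. We study the problem
\begin{align}\label{prob:general}
    \argmin_{\rho\in\calD_c}\,\calF(\rho)
\end{align}
for a convex, continuously differentiable functional \(\calF\) with gradient \(\nabla\calF(\rho)\in\Herm(N)\). The main example is the negative log-likelihood
\begin{align}\label{eq:likelihood}
    \calF(\rho)=-\sum_{j=1}^{J}y_j\ln\tr(\tau_j\rho)
\end{align}
with data \(y_j>0\) and non-zero positive semi-definite matrices \(\tau_j\). It can be infinite at singular \(\rho\). We therefore allow slightly more than \cite{Oberender:25} and only require the convex functional \(\calF:\calD_c\to(-\infty,\infty]\) to be continuous, and continuously differentiable on the relatively open set \(\dom\calF\) where it is finite.

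For \(\rho\in\dom\calF\) we define the shifted gradient
\begin{align*}
    Q(\rho):=\nabla\calF(\rho)-\lambda(\rho)I\quad\text{with }\lambda(\rho):=\frac{1}{c}\tr(\nabla\calF(\rho)\rho).
\end{align*}
The shift is chosen such that \(\tr(Q(\rho)\rho)=0\).

\subsection{The iteration and its previous analysis}
Starting from \(\rho_0\in\dom\calF\), the algorithm computes
\begin{align}\label{al:iteration}
    \rho_{k+1}=\Phi_{\epsilon_k}(\rho_k),\quad\text{where }\Phi_\epsilon(\rho):=c\,\frac{A\rho A}{\tr(A\rho A)}\text{ with }A=I-\epsilon\nabla\calF(\rho).
\end{align}
We call \(\rho\) a fixed point if \(\Phi_\epsilon(\rho)=\rho\) whenever the denominator is non-zero. This is the case if \(Q(\rho)\rho=0\), since then \(A\rho A=(1-\epsilon\lambda(\rho))^2\rho\).

A step size is optimal if it minimizes \(\epsilon\mapsto\calF(\Phi_\epsilon(\rho_k))\). All we need from this is that, for some fixed \(\bar\epsilon>0\),
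\begin{align}\label{eq:step}
    \calF(\rho_{k+1})\leq\calF(\Phi_\epsilon(\rho_k))\quad\text{for all }k\text{ and all }\epsilon\in[0,\bar\epsilon]\text{ for which }\Phi_\epsilon(\rho_k)\text{ is defined.}
\end{align}
This holds whether the search runs over \(\setR\), over \((0,\infty)\) or over \([0,\bar\epsilon]\).

Theorem 3.5 of \cite{Oberender:25} asserts that for optimal step sizes \(\rho_k\) converges to a fixed point \(\rho^\dagger\), which solves (\ref{prob:general}) exactly if \(\nabla\calF(\rho^\dagger)-\tr(\nabla\calF(\rho^\dagger)\rho^\dagger)I\) is positive semi-definite. The proof there first determines the matrices that act on \(\rho\) as scalars (Lemma 3.1) and the subdifferential of the indicator functional of \(\calD_c\) (Lemma 3.2), and applies the subdifferential sum rule. It then shows descent by expanding the quotient in (\ref{al:iteration}) and using the equality case of the Cauchy--Schwarz inequality (Lemma 3.4). For convergence it refers to \cite[Appendix A]{Rehacek:07}.

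That last argument shows that every accumulation point is a fixed point, which is also the meaning of global convergence in \cite{Goncalves:14}. In \cite{Rehacek:07} a single limit is then obtained by identifying each fixed point with the unique solution. Once spurious fixed points exist, this step is no longer available.

\section{Examples for the failure of the literal statement}\label{sec:examples}
The first correction is only a normalization and has no effect for \(c=1\). For \(N=c=2\) the functional \(\calF(\rho)=\frac12\tr(\rho^2)\) is minimized by \(\rho=I\), but \(\nabla\calF(I)-\tr(\nabla\calF(I)I)I=-I\). So the factor \(1/c\) in \(\lambda(\rho)\) cannot be omitted.

The second correction concerns convergence. Let \(N=2\) and \(c=1\), and let \(P=(P_1,P_2,P_3)\) be the Pauli matrices. Every density matrix has the form \(\rho=\frac12(I+r\cdot P)\), where the Bloch vector \(r\), given by \(r_j=\tr(\rho P_j)\), lies in the unit ball of \(\setR^3\). We start from the strongly convex functional
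\begin{align*}
    \calF_0(\rho)=\tfrac12\,r\cdot Br\quad\text{with }B=\diag(1,2,3),\qquad\nabla\calF_0(\rho)=(Br)\cdot P.
\end{align*}

\begin{lemma}\label{lem:two_steps}
    Let the Bloch vector \(r\) of \(\rho\) be a unit vector without zero entries. Then for \(\calF_0\) there are exactly two optimal step sizes in \(\setR\). Both are positive and decrease \(\calF_0\) strictly. They lead to Bloch vectors \(s\) and \(-s\), where \(s\) is a unit vector without zero entries and \(s\cdot r>0\).
\end{lemma}
\begin{proof}
    The vector \(n:=r\times Br=(r_2r_3,-2r_1r_3,r_1r_2)\) has no zero entries. In particular \(Br=\lambda r-\mu v\) with \(\mu>0\) and a unit vector \(v\perp r\), and
    \[\mu\leq|(B-2I)r|\leq1\leq r\cdot Br=\lambda.\]
    Choose an orthonormal basis of \(\setC^2\) in which \(r\cdot P=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)\) and \(v\cdot P=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\). Then \(\rho=e_1e_1^*\), and \(\Phi_\epsilon(\rho)\) is the projection onto the line spanned by
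    \[(I-\epsilon\nabla\calF_0(\rho))e_1=(1-\epsilon\lambda,\;\epsilon\mu)^T.\]
    Different \(\epsilon\) give different lines. If this vector has polar angle \(\varphi/2\), the Bloch vector of \(\Phi_\epsilon(\rho)\) is the point \(r\cos\varphi+v\sin\varphi\) on the unit circle of the plane \(n^\perp\). For \(\epsilon\in(0,\infty)\) the angle \(\varphi\) runs through \((0,2\pi-2\arctan(\mu/\lambda))\), which contains \((0,\frac{3\pi}{2})\).

    On this circle \(\calF_0\) has the form \(a+b\cos2\varphi-\frac{\mu}{2}\sin2\varphi\). So it has exactly two minimizers \(s\) and \(-s\), at angles \(\varphi_0\in(0,\frac\pi2)\) and \(\varphi_0+\pi\). Both are reached with positive step sizes, neither equals \(r\), and \(s\cdot r=\cos\varphi_0>0\).

    By the Lagrange multiplier rule, \(Bs-\kappa s=\beta n\) for some \(\kappa,\beta\in\setR\). If \(\beta=0\), then \(s\) lies on a coordinate axis, which contradicts \(s\cdot n=0\). Hence \((j-\kappa)s_j=\beta n_j\neq0\) for \(j=1,2,3\).
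\end{proof}

Always moving to \(-s\) already gives a sequence with optimal step sizes and no limit. A small perturbation shows that no rule for breaking ties can repair this.

\begin{theorem}\label{the:counter}
    For \(N=2\) there are a strongly convex \(C^\infty\) functional \(\calF\) on \(\calD_1\) and a starting point such that in every step the optimal step size is unique and positive, and the iteration (\ref{al:iteration}) does not converge.
\end{theorem}
\begin{proof}
    Start with \(r^{(0)}=(1,1,1)/\sqrt3\) and let \(r^{(k+1)}\) be the vector \(-s\) that Lemma~\ref{lem:two_steps} assigns to \(r^{(k)}\). Then \(|r^{(k+1)}-r^{(k)}|>\sqrt2\), so the corresponding states \(\rho_k\) do not converge. Let \(Z\) be the closure of \(\{r^{(k)}:k\geq0\}\). The values \(\calF_0(\rho_k)\) decrease strictly, so \(r^{(k)}\) is the only point of \(Z\) with the value \(\calF_0(\rho_k)\). In particular \(-r^{(k)}\notin Z\).

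    Take a \(C^\infty\) function \(h\geq0\) on \(\setR^3\) with zero set \(Z\). (Following Whitney, write \(\setR^3\setminus Z\) as a countable union of open balls and add their bump functions with rapidly decreasing weights.) For small \(\delta>0\) the functional \(\calF(\rho):=\calF_0(\rho)+\delta h(r)\) is strongly convex on \(\calD_1\). Since \(\nabla h=0\) on \(Z\), the curve \(\epsilon\mapsto\Phi_\epsilon(\rho_k)\) is the same for \(\calF\) and \(\calF_0\). Along this curve
    \[\calF\geq\calF_0\geq\calF_0(\rho_{k+1})=\calF(\rho_{k+1}).\]
    The second inequality is strict except at \(\pm r^{(k+1)}\), and the first is strict at \(-r^{(k+1)}\). So the step to \(\rho_{k+1}\) is the only optimal one for \(\calF\).
\end{proof}

For ordinary gradient descent with exact line search, a smooth convex example without convergence was constructed by different means in \cite[Section 5.3]{Bolte:20}. In that setting strong convexity would force convergence. Here it does not, because the iterates stay on the non-convex set of pure states.

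\section{Analysis of the Gradient Multiplication Algorithm}\label{sec:algorithm}

\subsection{Convergence and optimality}
Fix \(\rho\in\dom\calF\) and write \(Q=Q(\rho)\) and \(\lambda=\lambda(\rho)\). For \(\sigma\in\calD_c\) we have \(\tr(\nabla\calF(\rho)(\sigma-\rho))=\tr(\nabla\calF(\rho)\sigma)-\lambda c=\tr(Q\sigma)\). The definition of the gradient therefore reads
\begin{align}\label{eq:expansion}
    \calF(\sigma)=\calF(\rho)+\tr(Q\sigma)+o(\|\sigma-\rho\|),\qquad\sigma\in\calD_c.
\end{align}
We apply this once along the curve \(\Phi_\epsilon(\rho)\) and once along line segments.

\begin{theorem}\label{the:main}
    Let the step sizes in (\ref{al:iteration}) be optimal, or more generally let them satisfy (\ref{eq:step}).
    \begin{enumerate}
        \item[(a)] The iterates converge to the set of fixed points. More precisely, every accumulation point \(\rho\) satisfies \(Q(\rho)\rho=0\) and \(\calF(\rho)=\lim_k\calF(\rho_k)\).
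        \item[(b)] Such a point, and in fact any \(\rho\in\dom\calF\), solves problem (\ref{prob:general}) if and only if
        \[Q(\rho)=\nabla\calF(\rho)-\tfrac1c\tr(\nabla\calF(\rho)\rho)I\quad\text{is positive semi-definite.}\]
    \end{enumerate}
\end{theorem}
\begin{proof}
    (a) As \(\calD_c\) is compact, it suffices to prove the second sentence. Let \(\rho_{k_j}\to\rho\). By (\ref{eq:step}) with \(\epsilon=0\) the values \(\calF(\rho_k)\) are non-increasing, so they decrease to \(\calF(\rho)\). For each small \(\epsilon>0\) the map \(\Phi_\epsilon\) is defined and continuous near \(\rho\), and therefore
    \begin{align}\label{eq:limit}
        \calF(\rho)\leq\calF(\rho_{k_j+1})\leq\calF(\Phi_\epsilon(\rho_{k_j}))\longrightarrow\calF(\Phi_\epsilon(\rho)).
    \end{align}
    From \(A=(1-\epsilon\lambda)I-\epsilon Q\) and \(\tr(Q\rho)=0\) we get \(\tr(QA\rho A)=-2\epsilon\tr(Q\rho Q)+\calO(\epsilon^2)\). Moreover \(\tr(A\rho A)=c+\calO(\epsilon)\) and \(\Phi_\epsilon(\rho)=\rho+\calO(\epsilon)\). So (\ref{eq:limit}) and (\ref{eq:expansion}) give
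    \[0\leq\calF(\Phi_\epsilon(\rho))-\calF(\rho)=-2\epsilon\|Q\rho^{1/2}\|^2+o(\epsilon),\]
    which forces \(Q\rho=0\).

    (b) For \(\sigma\in\calD_c\) the convex function \(t\mapsto\calF((1-t)\rho+t\sigma)\) on \([0,1]\) has slope \(\tr(Q\sigma)\) at \(t=0\), by (\ref{eq:expansion}). Hence \(\rho\) is a minimizer if and only if \(\tr(Q\sigma)\geq0\) for all \(\sigma\in\calD_c\). Since \(\calD_c\) is the convex hull of the matrices \(c\,uu^*\) with unit vectors \(u\), this means \(u^*Qu\geq0\) for all \(u\).
\end{proof}

The limit (\ref{eq:limit}) is the classical argument for exact line search, which is also the one in \cite[Appendix A]{Rehacek:07}. Part (b) is the standard first order condition on a convex set. For the likelihood its sufficiency is contained in the stopping rule of \cite[Section 2]{Glancy:12}, which is derived along the same segments. The saving comes from shifting the gradient before anything is expanded. The numerator \(\tr(QA\rho A)\) then vanishes at \(\epsilon=0\), so the normalization need not be differentiated, and the rate of descent appears directly as a squared norm. The rank and the kernel of \(\rho\) play no role.

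If the solution is unique and the test succeeds, the whole sequence converges.

\begin{corollary}
    In the setting of Theorem~\ref{the:main} let (\ref{prob:general}) have a unique solution \(\rho^\dagger\). If \(Q(\rho)\) is positive semi-definite at one accumulation point \(\rho\), in particular if one accumulation point has full rank, then \(\rho_k\to\rho^\dagger\).
\end{corollary}
\begin{proof}
    For full rank, \(Q(\rho)\rho=0\) gives \(Q(\rho)=0\). By (b) the point \(\rho\) is a solution. By (a) all accumulation points have the same value, so they all equal \(\rho^\dagger\).
\end{proof}

The test also exhibits spurious fixed points at once. For \(\calF_0\) and \(\rho=\diag(1,0)\) we have \(Q(\rho)=\diag(0,-6)\), so \(\rho\) is a fixed point but not a solution.

\subsection{A single limit via factored gradient descent}
The example in Theorem~\ref{the:counter} relies on long steps, which cannot occur for the likelihood. To make this precise we write
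\begin{align}\label{eq:effective}
    I-\epsilon\nabla\calF(\rho)=(1-\epsilon\lambda(\rho))(I-tQ(\rho))\quad\text{with }t=\frac{\epsilon}{1-\epsilon\lambda(\rho)}
\end{align}
and denote by \(t_k\) the value of \(t\) for \(\epsilon_k\) and \(\rho_k\). We combine the factorized form of the iteration from \cite{Shang:17} and \cite[Theorem 3.7]{Oberender:25} with the finite length argument for analytic functions from \cite{Absil:05}. The latter rests on the gradient inequality of \L{}ojasiewicz \cite{Lojasiewicz:65}: if \(f\) is real analytic near a critical point \(x_*\in\setR^d\), then there are \(\theta\in[\frac12,1)\) and \(C>0\) such that
\begin{align}\label{eq:loj}
    |f(x)-f(x_*)|^\theta\leq C|\nabla f(x)|\quad\text{for all }x\text{ near }x_*.
\end{align}

\begin{theorem}\label{the:analytic}
    In the setting of Theorem~\ref{the:main} assume that \(\calF\) is real analytic near every point of \(\dom\calF\) and that the \(t_k\) are finite and bounded. Then \(\rho_k\) converges to a single fixed point. For the negative log-likelihood (\ref{eq:likelihood}) with step sizes \(\epsilon_k\geq0\) both assumptions always hold.
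\end{theorem}
\begin{proof}
    The functional (\ref{eq:likelihood}) is analytic where it is finite, and \(\lambda=-\frac1c\sum_jy_j\) is a negative constant. Thus \(0\leq t_k\leq1/|\lambda|\), which proves the last claim.

    Regard \(\setC^{N\times N}\) as a real Euclidean space. The function \(f(X):=\calF(cXX^*/\|X\|^2)\) is analytic on the open set where it is defined and finite. For \(\|X\|^2=c\) the chain rule gives \(\nabla f(X)=2Q(XX^*)X\). Define
    \[X_0:=\rho_0^{1/2},\qquad D_k:=Q(\rho_k)X_k,\qquad X_{k+1}:=\sqrt c\,\frac{X_k-t_kD_k}{\|X_k-t_kD_k\|}.\]
    By (\ref{eq:effective}) and induction we have \(\rho_k=X_kX_k^*\), and \(\calF(\Phi_\epsilon(\rho_k))=f(X_k-tD_k)\) for corresponding \(\epsilon\) and \(t\). Since \(\tr(X_k^*D_k)=\tr(Q(\rho_k)\rho_k)=0\), we have \(\|X_k-t_kD_k\|\geq\sqrt c\). The normalization is therefore the projection onto the ball of radius \(\sqrt c\), and \(\|X_{k+1}-X_k\|\leq|t_k|\,\|D_k\|\). So it suffices to show \(\sum_k\|D_k\|<\infty\).

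    All \(X_k\) lie in the compact set \(\{X:\|X\|^2=c,\,f(X)\leq f(X_0)\}\). Hence \(\lambda(\rho_k)\) and \(D_k\) are bounded, and the Hessian of \(f\) is bounded near this set. A sufficiently small \(t>0\), independent of \(k\), thus corresponds to a step size in \([0,\bar\epsilon]\), and (\ref{eq:step}) and Taylor's theorem yield
    \begin{align}\label{eq:decrease}
        f(X_{k+1})\leq f(X_k-tD_k)\leq f(X_k)-t\|D_k\|^2.
    \end{align}
    Let \(f_*:=\lim_kf(X_k)\) and \(d_k:=f(X_k)-f_*\geq0\). By Theorem~\ref{the:main} the accumulation points of \((X_k)\) form a compact set on which \(f=f_*\) and \(\nabla f=0\). Cover it by finitely many neighborhoods on which (\ref{eq:loj}) holds, and let \(\theta\) be the largest of their exponents. For all large \(k\) the point \(X_k\) lies in one of them and \(d_k\leq1\), so that \(d_k^\theta\leq C\|D_k\|\) with a fixed \(C\). If \(d_k>0\), the concavity of \(x\mapsto x^{1-\theta}\) and (\ref{eq:decrease}) give
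    \[d_k^{1-\theta}-d_{k+1}^{1-\theta}\geq(1-\theta)\,d_k^{-\theta}(d_k-d_{k+1})\geq\frac{(1-\theta)t}{C}\,\|D_k\|.\]
    If \(d_k=0\), the left and right sides both vanish by (\ref{eq:decrease}). Summing over \(k\) shows \(\sum_k\|D_k\|<\infty\). So \(X_k\) and \(\rho_k\) converge, and the limit of \(\rho_k\) is a fixed point by Theorem~\ref{the:main}.
\end{proof}

For the likelihood one may also admit the undiluted step \(\epsilon_k=\infty\), which corresponds to \(t_k=1/|\lambda|\). Then an optimal step always exists, and the proofs are unchanged. The theorem also covers least squares functionals if the line search is restricted to \([0,\bar\epsilon]\) with \(\bar\epsilon\max_{\calD_c}\lambda<1\).

\section{Conclusions}\label{sec:conclusions}
The fixed point property of all accumulation points and the optimality test both follow from the expansion (\ref{eq:expansion}), for every convex and continuously differentiable functional. In this generality convergence to a single point is false, even with strong convexity and unique optimal step sizes. For the maximum likelihood iteration with optimal non-negative step sizes it holds from every starting point of positive likelihood, so in that case \cite[Theorem 3.5]{Oberender:25} is true as originally stated.

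\end{document}
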